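# A Gevrey Threshold for Shallow Network Regression with Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax lower bounds for regression on a random curve apply to all estimators, so they do not show when a network needs more than one hidden layer. We answer this question for regression functions $g(\Phi(X))$, where $X$ is Gaussian with eigenvalues $\lambda_k\asymp k^{-a}$ and $\Phi$ is an analytic, uniformly convex index such as $\|X\|^2$. Matching direct and inverse theorems show that $N$ shallow units resolve the link $g$ up to a frequency of exact order $(\log N)^a$. For links compactly supported inside the range of the index, one hidden layer therefore attains a polynomial approximation rate if and only if $g$ belongs to the Gevrey class of order $a$. The lower bound allows arbitrary weights and activations. For $p$-Hölder links, the best prediction error of shallow networks of polynomial width has exact order $(\log n)^{-2ap}$, whereas two hidden layers attain $n^{-2p/(2p+1)}$.

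## 1. Introduction

Many methods for scalar-on-function regression add up nonlinear functions of linear projections of the curve. Functional projection pursuit, additive models in the principal component scores, and networks with one hidden layer all have this form. It is natural to ask what they lose against deeper networks.

Zhou et al. (2026) come close to this question twice. Their Appendix A considers functions of finitely many linear indices, for which depth improves one polynomial upper bound to another. Their Theorem 3.8 gives a logarithmic pointwise lower bound, using radial functionals such as the cone
$$f_\wedge(x)=(1-\|x\|)_+ .$$
The cone is simple, since it depends on one scalar summary of the curve. That summary, however, is curved in infinitely many directions. This suggests a question: *how smooth must a function of one curved index be for one hidden layer to achieve a polynomial rate?*

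In this paper, we show that the eigenvalue exponent $a$ determines the answer. The derivatives of the link must satisfy
$$\|g^{(j)}\|_\infty\le C^{j+1}(j!)^a,\qquad j\ge0. \tag{1}$$
Analyticity is more than is needed, and infinite differentiability is not enough. The threshold is the same for every index in our class, radial or not. Links with a kink or a jump have logarithmic rates, which we determine. For example, with a Brownian covariate, the best squared error for the cone with $N$ shallow units has exact order $(\log N)^{-6}$. A second hidden layer makes the rate polynomial.

Section 2 reviews related work. Section 3 states the main results, and Section 4 works out three examples. All proofs are in the Appendix.

## 2. Background and Literature Review

### 2.1. Nonlinear Models with Functional Covariates

Without structural assumptions, functional regression has logarithmic rates (Mas, 2012). For bounded Lipschitz functionals of a Gaussian covariate, Liu (2026) shows that the minimax squared prediction error has order $(\log n)^{-(a+1)}$. Such bounds hold at every depth.

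Polynomial rates return for models with finitely many linear indices (Chen et al., 2011). Standard nonlinear indices include quadratic forms (Yao & Müller, 2010) and integrals of a function of $X(t)$ (Müller et al., 2013). Deep networks also approximate suitable holomorphic functionals of Gaussian sequences at polynomial rates (Schwab & Zech, 2023). These results give sufficient conditions for fast rates.

### 2.2. Shallow and Deep Network Approximation

Barron (1993) gave a Fourier condition for dimension-free shallow approximation. In fixed dimension, Oskolkov (1997) and Konovalov et al. (2008) compared ridge approximation of radial functions with polynomial approximation.

Eldan & Shamir (2016), Daniely (2017) and Venturi et al. (2022) separated one hidden layer from two, using sequences of targets in growing dimension $d$. Safran et al. (2019) showed that, under a specially constructed distribution, the cone cannot be approximated to accuracy $\epsilon$ with width polynomial in $d$ and $1/\epsilon$.

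Two recent papers are closest to our lower bound. Bortolotto et al. (2026) obtain a separation for oscillating radial functions under the standard Gaussian measure, with a bound on the network parameters. The preprint arXiv:2612.41251 treats product distributions and unrestricted weights by mapping each ridge function to a matrix of rank at most one. We also use a rank argument, an idea that goes back to Sylvester's catalecticant matrices.

These separations exhibit hard targets. Here the target and the infinite-dimensional covariate are fixed, and we characterize which links are hard. To our knowledge, neither the Gevrey threshold nor the matching theorems behind it have appeared before.

## 3. Shallow Regression with Functional Covariates

We observe i.i.d. pairs satisfying $Y_i=f(X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$ and $\sigma>0$. Write $\|F\|_P^2=\mathbb E|F(X)|^2$. The prediction error is $\mathfrak R(\hat f,f)=\|\hat f-f\|_P^2$. As in Zhou et al. (2026), networks receive the population principal component scores.

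**Assumption 3.1.** $X=\sum_k\xi_k\phi_k$ is a centered Gaussian element of $\mathcal L^2[0,1]$, with eigenfunctions $\phi_k$ and eigenvalues $\lambda_k\asymp k^{-a}$ for some $a>1$.

For $x=\sum_kx_k\phi_k$, put $\|x\|_s^2=\sum_kk^s|x_k|^2$, and let $\mathbb H_s$ be the corresponding real Hilbert space. Thus $\|x\|_0=\|x\|$, and $X\in\mathbb H_s$ almost surely when $s<a-1$.

**Assumption 3.2.** For some $s\in[0,a-1)$ and $\tau,m_0,M>0$, the index $\Phi:\mathbb H_s\to\mathbb R$ extends holomorphically to the tube $\{x+iy:x,y\in\mathbb H_s,\ \|y\|_s<\tau\}$. Moreover, $|\nabla\Phi(0)v|\le M\|v\|$, and at every point $z$ of the tube,
$$|\nabla^2\Phi(z)[v,w]|\le M\|v\|\|w\|,\qquad \operatorname{Re}\nabla^2\Phi(z)[u,u]\ge m_0\|u\|^2$$
for all complex $v,w$ and real $u$.

Two families of indices satisfy this assumption.

- **Quadratic indices.** For every $a>1$, take $\Phi(x)=\langle x,Ax\rangle+\langle\theta,x\rangle$, where $A$ is bounded, positive and boundedly invertible. Here $s=0$.
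- **Additive indices.** If $a>2$ and the $\phi_k$ are uniformly bounded, take $\Phi(x)=\int_0^1\ell(x(t))\,dt$. Here $\ell$ is real on $\mathbb R$ and holomorphic on a strip around it, on which $\ell''$ is bounded and $\operatorname{Re}\ell''\ge m_0$. An example is $\ell(z)=z^2+\cos z$. Any $s\in(1,a-1)$ works, because then $\|y\|_\infty\le C\|y\|_s$.

Let $r_0=\operatorname{ess\,inf}\Phi(X)$, which is finite, and let $U=(r_0,\infty)$. We will show that $\Phi(X)$ has a bounded smooth density $\rho$ that is positive on $U$.

We prove upper bounds for a small shallow class and lower bounds for a large one. The small class $\mathcal N_N$ consists of ReLU networks $\sum_{j\le N}c_j(\langle w_j,x\rangle+b_j)_+$ that use only the first $N$ scores. For fixed $q\ge1$, the large class $\mathcal S_N$ consists of all sums
$$\sum_{j=1}^N h_j\big(\langle\theta_{j1},x\rangle,\dots,\langle\theta_{jq},x\rangle\big).$$
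The directions and the real functions $h_j$ are arbitrary, provided each summand is square integrable. Define
$$e_N(f)=\inf_{F\in\mathcal S_N}\|f-F\|_P\ \le\ E_N(f)=\inf_{F\in\mathcal N_N}\|f-F\|_P .$$

Assumptions 3.1 and 3.2 hold throughout. Positive constants $c,C$ may change from line to line.

### 3.1. Direct and Inverse Approximation

For $g\in L^2(\mathbb R)$, write $\mathcal Fg(\omega)=\int g(r)e^{-i\omega r}\,dr$ and
$$\mathcal T(g,\Omega)=\Big(\int_{|\omega|>\Omega}|\mathcal Fg(\omega)|^2\,d\omega\Big)^{1/2}.$$
Let $\mathcal G^a$ be the Gevrey class of compactly supported smooth functions that satisfy (1) for some $C$.

**Theorem 3.3.** *There are constants $c,C$ such that, for all real $g\in L^2(\mathbb R)$ and $N\ge2$,*
$$E_N(g\circ\Phi)\le C\,\mathcal T\big(g,c(\log N)^a\big)+CN^{-c}\|g\|_{L^2}.$$

**Theorem 3.4.** *Let $\chi\in\mathcal G^a$ be supported in $U$. There is a constant $C$ such that, for all real $f\in L^2(P)$ and $N\ge2$, the function $g(r)=\mathbb E\{f(X)\mid\Phi(X)=r\}$ satisfies*
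$$\mathcal T\big(\chi g,C(\log N)^a\big)\le Ce_N(f)+CN^{-1}\|f\|_P .$$

Theorem 3.4 does not require $f$ to be a function of the index. It gives a necessary condition for fast shallow approximation of any functional.

Both proofs study the wave $e^{i\omega\Phi(X)}$. Its phase bends appreciably along the $k$th score when $|\omega|\lambda_k\gtrsim1$, and there are about $|\omega|^{1/a}$ such scores. We show that the required width is exponential in this number.

### 3.2. The Threshold for Polynomial Rates

**Theorem 3.5.** *Let $g\in L^2(\mathbb R)$ have compact support in $U$, and let $f=g\circ\Phi$. The following are equivalent.*

1. *$e_N(f)=O(N^{-c})$ for some $c>0$.*
2. *$E_N(f)=O(N^{-c})$ for some $c>0$.*
3. *$g$ agrees almost everywhere with a member of $\mathcal G^a$.*

*If instead $\mathcal T(g,\Omega)\asymp\Omega^{-\alpha}$ for some $\alpha>0$, then $e_N(f)\asymp E_N(f)\asymp(\log N)^{-a\alpha}$.*

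In particular, neither learning the activation functions nor giving each unit several linear indices moves the threshold. The threshold comes from the curvature of the index: if $\Phi$ were linear, every square-integrable $g\circ\Phi$ would lie in $\mathcal S_1$.

### 3.3. Prediction Error

Fix $p\in(0,1]$, $L>0$ and an interval $I=[r_1,r_2]\subset U$ with $r_1<r_2$. Let $\mathfrak G$ consist of the functions $g\circ\Phi$, where $g$ is supported in $I$ and $|g(r)-g(r')|\le L|r-r'|^p$ on $\mathbb R$.

Let $\mathcal D_N$ consist of fully connected ReLU networks on the first $N$ scores, with two hidden layers of width $N$ and supremum norm at most $L|I|^p$. For a class $\mathcal C$, define
$$\mathcal M_n(\mathcal C)=\inf_{\hat f\in\mathcal C}\ \sup_{f\in\mathfrak G}\mathbb E\,\mathfrak R(\hat f,f),$$
where the infimum runs over all estimators with values in $\mathcal C$. These estimators may use $\Phi$ and the law of $X$.

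**Theorem 3.6.**

*(i) For every fixed $A>0$ and $N=\lceil n^A\rceil$,*
$$\mathcal M_n(\mathcal S_N)\asymp\mathcal M_n(\mathcal N_N)\asymp(\log n)^{-2ap}.$$

*(ii) If $A$ is large enough, then $\mathcal M_n(\mathcal D_N)\asymp n^{-2p/(2p+1)}$, which is the minimax rate over all estimators.*

*(iii) Let $\hat f$ minimize the empirical squared loss over $\mathcal D_{\lfloor n^{1/4}\rfloor}$ to within $1/n$. Then $\sup_{f\in\mathfrak G}\mathbb E\,\mathfrak R(\hat f,f)=O(n^{-c})$ for some $c>0$. This part does not require $I\subset U$.*

*(iv) Let $f$ be any bounded regression function. Consider shallow ReLU networks $F=\sum_jc_j(\langle w_j,\cdot\rangle+b_j)_+$ and the criterion*
$$\frac1n\sum_{i=1}^n\{Y_i-F(X_i)\}^2+\eta\sum_j(c_j^2+\|w_j\|^2+b_j^2).$$
*With probability $1-O(1/n)$, every global minimizer $\hat f$ satisfies*
$$\mathfrak R(\hat f,f)^{1/2}\ge e_{n^{20}}(f)-C/n,$$
*simultaneously for all widths, all numbers $K\ge1$ of leading scores, and all $\eta>0$.*

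The estimator in part (iii) is ordinary least squares and does not know the index. Part (iv) shows that, under weight decay, unlimited width does not remove the logarithmic barrier.

## 4. Examples

We illustrate the theory analytically with $\Phi(x)=\|x\|^2$, for which $U=(0,\infty)$.

**Proposition 4.1.**

*(i) For the cone $f_\wedge$, both $e_N^2$ and $E_N^2$ have exact order $(\log N)^{-3a}$.*

*(ii) For the indicator of the unit ball, both have exact order $(\log N)^{-a}$.*

*(iii) For the smooth bump $\exp\{-1/(1-\|x\|^2)\}\mathbf 1_{\{\|x\|<1\}}$, each decays polynomially if and only if $a\ge2$.*

By Theorem 3.6, shallow networks with weight decay have prediction error at least $c(\log n)^{-3a}$ on the cone, with probability tending to one. Least squares with two hidden layers has a polynomial rate, since the link $(1-\sqrt{|r|})_+$ is $\tfrac12$-Hölder.

Fractional Brownian motion with Hurst index $\mathsf H$ has $a=2\mathsf H+1$ (Bronski, 2003). One hidden layer thus approximates the smooth bump at a polynomial rate exactly when $\mathsf H\ge1/2$. Ordinary Brownian motion lies on the boundary.

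We have not optimized the polynomial exponents denoted by $c$. Non-Gaussian covariates, and nonquadratic additive indices with $a\le2$, are not covered.

## Impact Statement

This work is theoretical and uses no data. Its conclusions are asymptotic and do not rank architectures at a given sample size.

# A. Proofs of Theorems

We use three standard facts about Gevrey classes with $a>1$ (Rodino, 1993, Chapter 1).

- **(G1)** Given a compact interval inside an open interval, some $[0,1]$-valued member of $\mathcal G^a$ equals one on the first and is supported in the second.
- **(G2)** On compact sets, bounds of the form (1) are preserved by products and by reciprocals of nonvanishing functions.
- **(G3)** Every $g\in\mathcal G^a$ satisfies $|\mathcal Fg(\omega)|\le Ce^{-c|\omega|^{1/a}}$.

Conversely, if $g\in L^2$ and $\mathcal T(g,\Omega)\le Ce^{-c\Omega^{1/a}}$, then a version of $g$ satisfies (1). Indeed, Cauchy–Schwarz on unit intervals gives $\int|\omega|^j|\mathcal Fg|\le C^{j+1}(j!)^a$.

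We also use Maurey's sampling bound. If $F=\int F_\theta\,\mu(d\theta)$ with $\mu\ge0$ and $\int\|F_\theta\|_P\,\mu(d\theta)\le V$, then some linear combination of $N$ of the $F_\theta$ is within $V/\sqrt N$ of $F$. To see this, sample $\theta$ with probability proportional to $\|F_\theta\|_P\,\mu(d\theta)$ and compute the variance.

For $F(x)=\int e^{i\langle w,x\rangle}\nu(dw)$, with $\nu$ a complex measure on $\mathbb H_0$, let
$$\|F\|_{\mathcal B}=\int(1+\|w\|)^2\,|\nu|(dw).$$
This norm is translation invariant and submultiplicative. The following lemmas are proved in Appendix B.

**Lemma A.1.** *For all $N\ge1$, $F\in\mathcal S_N$ and $\omega\in\mathbb R$,*
$$\big|\mathbb E\{F(X)e^{i\omega\Phi(X)}\}\big|\le C\sqrt N\,e^{-c|\omega|^{1/a}}\|F\|_P .$$

**Lemma A.2.** *There are $\delta,C>0$ such that, for all large integers $K$ and all $|\omega|\le\delta K^a$, some $F$ satisfies $\|F\|_{\mathcal B}\le e^{CK}$ and $\|e^{i\omega\Phi}-F\|_P\le2e^{-K}$.*

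**Lemma A.3.** *$E_N(\operatorname{Re}F)\le C\|F\|_{\mathcal B}N^{-1/2}$.*

*The density of the index.* Lemma A.1 with $F=1$ shows that $\Phi(X)$ has a density $\rho$ satisfying (1).

Fix $r>r_0$ and condition on $\xi_2,\xi_3,\dots$. The index is then a smooth, strongly convex function of $\xi_1$. With positive probability its minimum is below $r$, so it crosses $r$ with finite nonzero slope. On that event,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\,\mathbb P\{r<\Phi(X)\le r+\epsilon\mid\xi_2,\xi_3,\dots\}>0.$$
Fatou's lemma gives $\rho(r)>0$.

*Proof of Theorem 3.3.* The zero network handles bounded $N$. For large $N$, take $K=\lfloor c\log N\rfloor$, with $c$ so small that the bound $e^{CK}$ in Lemma A.2 is at most $N^{1/4}$. Put $\Omega=\delta K^a$ and
$$g_\Omega(r)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\mathcal Fg(\omega)e^{i\omega r}\,d\omega .$$
Since $\rho$ is bounded, $\|(g-g_\Omega)\circ\Phi\|_P\le C\mathcal T(g,\Omega)$.

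The map $\omega\mapsto e^{i\omega\Phi}$ is continuous into $L^2(P)$. Hence the real function $g_\Omega\circ\Phi$ is a limit of finite combinations of these waves, with $|\omega|\le\Omega$ and absolute coefficient sum at most $C\sqrt\Omega\,\|g\|_{L^2}$. Apply Lemma A.2 to each wave, and then Lemma A.3 to the sum. This gives
$$E_N(g_\Omega\circ\Phi)\le C\sqrt\Omega\,\|g\|_{L^2}\,(e^{-K}+N^{-1/4})\le CN^{-c}\|g\|_{L^2}.\qquad\square$$

*Proof of Theorem 3.4.* For $J\in L^2(P)$, set $m_J(r)=\rho(r)\,\mathbb E\{J(X)\mid\Phi(X)=r\}$. Then
$$\|m_J\|_{L^2}\le\|\rho\|_\infty^{1/2}\|J\|_P,\qquad \mathcal Fm_J(\omega)=\mathbb E\{J(X)e^{-i\omega\Phi(X)}\}.$$
Choose $F\in\mathcal S_N$ with $\|f-F\|_P\le e_N(f)+\|f\|_P/N$. In particular, $\|F\|_P\le3\|f\|_P$. Plancherel's theorem for $m_{f-F}$ and Lemma A.1 for $m_F$ give
$$\mathcal T(m_f,\Omega)\le C\|f-F\|_P+C\sqrt N\,e^{-c\Omega^{1/a}}\|f\|_P .$$

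Now $\chi g=\psi m_f$, where $\psi=\chi/\rho\in\mathcal G^a$ by (G2). In the convolution $\mathcal F\psi*\mathcal Fm_f$, split $\mathcal Fm_f$ at $|\omega|=\Omega$. Young's inequality yields
$$\mathcal T(\chi g,2\Omega)\le C\|\mathcal F\psi\|_{L^1}\mathcal T(m_f,\Omega)+C\|m_f\|_{L^2}\int_{|\omega|>\Omega}|\mathcal F\psi|.$$
By (G3), the last integral is at most $Ce^{-c\Omega^{1/a}}$. Take $\Omega$ to be a sufficiently large multiple of $(\log N)^a$. $\square$

*Proof of Theorem 3.5.* Statement 3 implies statement 2 by (G3) and Theorem 3.3. Statement 2 implies statement 1 because $e_N\le E_N$.

Assume statement 1, and choose $\chi$ equal to one on the support of $g$. Theorem 3.4 gives $\mathcal T(g,C(\log N)^a)\le CN^{-c}$ for all $N\ge2$. By monotonicity, $\mathcal T(g,\Omega)\le Ce^{-c\Omega^{1/a}}$, which implies statement 3.

The final assertion follows by inserting $\mathcal T(g,\Omega)\asymp\Omega^{-\alpha}$ into Theorems 3.3 and 3.4. $\square$

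*Proof of Theorem 3.6.* We first bound the approximation errors. Every admissible link satisfies $\|g(\cdot+u)-g\|_{L^2}\le C|u|^p$. Averaging the square over $0<u<2/\Omega$ and using Plancherel's theorem gives $\mathcal T(g,\Omega)\le C\Omega^{-p}$. Hence
$$\sup_{f\in\mathfrak G}E_N(f)\le C(\log N)^{-ap}. \tag{2}$$

For two hidden layers, we may assume $r_2>r_0$, since otherwise $f=0$ almost surely. Take a nonnegative $\chi\in\mathcal G^a$ equal to one on $[r_0,r_2]$, and put $\psi(r)=(r_2-r)\chi(r)$. Then $r_2-\psi(r)$ equals $r$ on $[r_0,r_2]$ and is at least $r_2$ for $r\ge r_2$. Thus $g\circ\Phi=g(r_2-\psi\circ\Phi)$ almost surely.

Theorem 3.3 and (G3) provide $F\in\mathcal N_N$ with $\|F-\psi\circ\Phi\|_P\le CN^{-c}$. Let $g_N$ interpolate $g$ linearly at $N$ equally spaced knots, including the endpoints of $I$, and vanish outside $I$. Then $g_N(r_2-F)\in\mathcal D_N$, and uniformly in $g$,
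$$\|g\circ\Phi-g_N(r_2-F)\|_P\le CN^{-p}+L\|F-\psi\circ\Phi\|_P^p\le CN^{-c}. \tag{3}$$

*Parts (i) and (ii).* The admissible links have a supremum-norm $\epsilon$-net of log-cardinality $O(\epsilon^{-1/p})$. Least squares over this finite net, based on $(\Phi(X_i),Y_i)$, has risk $O(\epsilon^2+\epsilon^{-1/p}/n)$. Take $\epsilon=n^{-p/(2p+1)}$, and replace each net element by its approximant from (2) or (3). This proves both upper bounds.

For the lower bound in (i), fix a nonzero smooth $\chi_0$ supported in $I$. Let $\Omega=C(\log N)^a$ be the frequency in Theorem 3.4, for a cutoff equal to one on $I$. The link $g(r)=c\,\Omega^{-p}\chi_0(r)\cos(2\Omega r)$ is admissible, and $\mathcal T(g,\Omega)\asymp\Omega^{-p}$. Thus $e_N(g\circ\Phi)\ge c(\log N)^{-ap}$ for large $N$.

For the lower bound in (ii), the pairs $(\Phi(X_i),Y_i)$ are sufficient. Averaging a predictor given $\Phi(X)$ cannot increase its error. The problem therefore reduces to univariate $p$-Hölder regression with a design density bounded above and below on $I$. Its minimax rate is $n^{-2p/(2p+1)}$ (Stone, 1982).

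*Part (iii).* Let $N=\lfloor n^{1/4}\rfloor$. The defining inequality of $\hat f$ gives
$$\mathfrak R(\hat f,f)\le\inf_{F\in\mathcal D_N}\|F-f\|_P^2+\frac1n+2\sup_{F\in\mathcal D_N}\big|(\mathbb P_n-\mathbb P)\{(F-f)^2-2\varepsilon(F-f)\}\big|.$$
ReLU networks of fixed depth with $W$ parameters have pseudodimension $O(W\log W)$ (Bartlett et al., 2019). For a uniformly bounded class of pseudodimension $V$, the expected supremum above is $O(\sqrt{V/n})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here $V=O(N^2\log N)$, so (3) proves the claim.

*Part (iv).* With probability $1-O(1/n)$, the first scores $\xi_{i1}$ are pairwise at least $n^{-3}$ apart, and all $|\xi_{i1}|$ and $|Y_i|$ are at most $n$. On this event, linear interpolation in the first score fits the data exactly. It uses $n$ units and has squared parameter norm at most $Cn^9$.

If the width is at least $n$, comparison with this interpolant shows that every minimizer has squared parameter norm at most $Cn^9$, whatever $\eta$ is. The $L^2(P)$ norms of its summands then add up to at most $Cn^9$. Maurey's bound places it within $C/n$ of $\mathcal S_{n^{20}}$. If the width is less than $n$, the minimizer already belongs to that class. $\square$

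*Proof of Proposition 4.1.* (i) Let $g(r)=(1-\sqrt r)_+$ for $r\ge0$. Choose $\chi\in\mathcal G^a$ supported in $[1/4,3]$ and equal to one on $[1/2,2]$. The only singularity of $\chi g$ is a jump in its derivative at $1$. Integration by parts gives $\mathcal T(\chi g,\Omega)\asymp\Omega^{-3/2}$, and Theorem 3.4 gives the lower bound.

For the upper bound, put $\epsilon=(\log N)^{-a/2}$. Multiply $(1-\chi)g$ by a rescaled smooth cutoff that vanishes below $\epsilon$ and equals one above $2\epsilon$. The result has third derivative $O(\epsilon^{-3})$, so its Fourier tail beyond $c\epsilon^{-2}$ is $O(\epsilon^3)$. The discarded part has squared $L^2(P)$ norm at most $\mathbb P(\|X\|^2\le2\epsilon)$. This is $O(\epsilon^6)$, because $\rho$ is smooth and vanishes on the negative axis. Apply Theorem 3.3 to the modified link.

(ii) Take $g=\mathbf 1_{[-1,1]}$. The Fourier tails of both $g$ and $\chi g$ have exact order $\Omega^{-1/2}$, so Theorems 3.3 and 3.4 apply.

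(iii) The function $e^{-1/u}\mathbf 1_{\{u>0\}}$ is classically of Gevrey order two. If $a\ge2$, cut off the link on the negative axis using (G1), and apply Theorem 3.3.

Conversely, a polynomial rate and Theorem 3.4 imply (1) near $r=1$. All derivatives of the link vanish at $1$. For small $u>0$, Taylor's theorem gives
$$e^{-1/u}\le\inf_jC^{j+1}(j!)^{a-1}u^j\le C\exp\{-cu^{-1/(a-1)}\}.$$
This forces $a\ge2$. $\square$

# B. Proofs of Auxiliary Results

Assumption 3.2 implies $|\nabla\Phi(x)v|\le M(1+\|x\|)\|v\|$ for real $x$. We therefore regard $\nabla\Phi(x)$ as an element of $\mathbb H_0$.

*Proof of Lemma A.1.* By conjugation and Cauchy–Schwarz, it suffices to treat large $\omega>0$. Let $K=\lceil\omega^{1/a}\rceil$ and write
$$X=x_0+\Lambda Z,\qquad \Lambda z=\sum_{k=1}^K\sqrt{\lambda_{K+k}}\,z_k\phi_{K+k},$$
where $Z\sim\gamma:=N(0,I_K)$ is independent of $x_0$. Condition on $x_0$, and put $\varphi(z)=\omega\Phi(x_0+\Lambda z)$ and $G=e^{i\varphi}$.

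We have $\|\Lambda y\|_s^2\le CK^{s-a}|y|^2$ and $1+s-a<0$. Thus, for large $K$, $\varphi$ is holomorphic on a neighborhood of $\{|\operatorname{Im}z|\le\sqrt K\}$. There,
$$\operatorname{Re}\nabla^2\varphi(z)[d,d]\ge\kappa|d|^2,\qquad d\in\mathbb R^K,$$
with $\kappa\in(0,1]$ independent of $\omega$ and $x_0$.

For $J\in L^2(\gamma)$, let $T_J$ be the integral operator on $L^2(\gamma)$ with kernel $J((u+v)/\sqrt2)$. The map $J\mapsto T_J$ is an isometry into the Hilbert–Schmidt operators.

**Step 1: the wave has small operator norm.** The kernel of $T_GT_G^*$ at $(u,u')$ is $\int e^{i\Delta(v)}\gamma(dv)$, where
$$\Delta(v)=\varphi\Big(\frac{u+v}{\sqrt2}\Big)-\varphi\Big(\frac{u'+v}{\sqrt2}\Big).$$
Put $d=u-u'$, and suppose $|d|^2\le4K$. For real $v$ and $0\le t\le\kappa/2$,
$$\Delta(v+itd)-\Delta(v)=\frac i2\int_0^t\!\int_0^1\nabla^2\varphi\Big(\frac{u'+v+(r+it')d}{\sqrt2}\Big)[d,d]\,dr\,dt'.$$
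Therefore $|e^{i\Delta(v+itd)}|\le e^{-t\kappa|d|^2/2}$. The same shift multiplies the modulus of the Gaussian density by $e^{t^2|d|^2/2}$.

These bounds justify shifting the contour in the direction $d$ to $t=\kappa/2$. The kernel is then at most $e^{-\kappa^2|d|^2/8}$ in modulus. For all other $d$, it is at most one. Under $\gamma\otimes\gamma$ we have $|d|^2\sim2\chi_K^2$, so
$$\|T_G\|_{\rm op}^4\le\|T_GT_G^*\|_{\rm HS}^2\le(1+\kappa^2)^{-K/2}+\mathbb P(\chi_K^2>2K).$$
Thus $\|T_G\|_{\rm op}\le2e^{-c_1K}$ for some $c_1>0$.

**Step 2: the low-degree part of $F$ has small rank.** For almost every $x_0$, each summand of $F$ is a square-integrable function of at most $q$ linear forms in $z$. Let $\Pi_D$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree less than $D$.

By rotation invariance and the product Hermite basis, $\Pi_D$ maps each summand to a polynomial of degree less than $D$ in the same linear forms. As a function of $u$, its kernel lies in a fixed space of dimension at most $D^q$. Hence $T_{\Pi_DF}$ has rank at most $ND^q$, and its trace norm is at most $\sqrt{ND^q}\,\|F\|_{L^2(\gamma)}$. It follows that
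$$\Big|\int(\Pi_DF)\,G\,d\gamma\Big|\le2\sqrt{ND^q}\,e^{-c_1K}\|F\|_{L^2(\gamma)}.$$

The Hermite expansion also gives
$$\|(I-\Pi_D)G\|_{L^2(\gamma)}^2\le\frac1D\int|\nabla G|^2d\gamma\le\frac{C\omega^2}{D}\,\mathbb E\{(1+\|X\|)^2\mid x_0\}.$$
Combine these bounds and average over $x_0$, using Cauchy–Schwarz:
$$|\mathbb E(Fe^{i\omega\Phi})|\le C\big(\sqrt{ND^q}\,e^{-c_1K}+\omega D^{-1/2}\big)\|F\|_P .$$
Take $D=\lceil e^{c_1K/q}\rceil$. $\square$

*Proof of Lemma A.2.* We localize the first $K$ scores, remove the linear part of the phase, and approximate what remains. Step 2 uses weighted Hermite summability in the manner of Bachmayr et al. (2017). Similar weights and the same type of count appear in Liu (2026).

Put $h=K^{-a}$, $d_k=\max(1,k/K)$ and $\beta=(a-1-s)/2$. Let $\gamma_k=h$ for $k\le K$ and $\gamma_k=\lambda_k$ for $k>K$, so that $\gamma_k\asymp hd_k^{-a}$. Define
$$|w|_*^2=\frac1{Kh}\sum_kd_k^s|w_k|^2 .$$
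Then
$$\|w\|^2\le Kh|w|_*^2,\qquad\|w\|_s^2\le K^{1+s-a}|w|_*^2. \tag{4}$$

Let $Z_k$ be standard real Gaussians and $Z_k'$ standard complex Gaussians, all independent. Set
$$W=\sum_k\sqrt{\gamma_k}\,Z_k\phi_k,\qquad \zeta=\sum_k\sqrt{\gamma_kd_k^\beta}\,Z_k'\phi_k .$$
Both $K|W|_*^2$ and $K|W+\zeta|_*^2$ are weighted sums of independent $\chi_1^2$ variables. The weights at coordinate $k$ are at most $Cd_k^{-1-\beta}$, so they are bounded and sum to $O(K)$. Hence there are $c_0,C_0>0$ with
$$\mathbb Ee^{c_0K|W|_*^2}+\mathbb Ee^{c_0K|W+\zeta|_*^2}\le e^{C_0K}. \tag{5}$$

Take $\eta=c_0/8$ and $\delta=\eta/(4M)$. Identify $\mathbb R^K$ with the span of $\phi_1,\dots,\phi_K$. For $y\in\mathbb R^K$, define
$$J_y(w)=\exp\big[i\omega\{\Phi(y+w)-\Phi(y)-\nabla\Phi(y)w\}\big].$$
We claim that, for every fixed $t>0$ and all large $K$, there are functions $Q_y$ satisfying
$$\|Q_y\|_{\mathcal B}\le e^{CK},\qquad \{\mathbb E|J_y(W)-Q_y(W)|^2\}^{1/2}\le3e^{-tK}, \tag{6}$$
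uniformly in $y$ and $|\omega|\le\delta K^a$. In Steps 1–3, $C$ may depend on $t$.

**Step 1: Taylor approximation.** Fix a large constant $R$. By (4), for large $K$, the function $J_y$ is holomorphic on a neighborhood of the complex ball $|w|_*\le eR$. On that ball,
$$|J_y(w)|\le e^{|\omega|M\|w\|^2/2}\le e^{\eta R^2K}.$$
Cauchy's estimate bounds its homogeneous Taylor term of degree $j$ by $e^{\eta R^2K}\{|w|_*/(eR)\}^j$.

Let $S_y$ be the Taylor polynomial of degree $m=\lfloor2\eta R^2K\rfloor$. Summing these bounds gives
$$|J_y(w)-S_y(w)|\le2e^{-\eta R^2K}\qquad\text{for }|w|_*\le R.$$
Using $x^m\le e^{mx^2/2}$ with $x=\max(1,|w|_*/R)$, we also obtain, for all complex $w$,
$$|S_y(w)|\le2\exp\{2\eta K\max(R,|w|_*)^2\}. \tag{7}$$
Since $|J_y|=1$ at real points, (5) and (7) imply
$$\mathbb E|J_y(W)-S_y(W)|^2\le4e^{-2\eta R^2K}+9e^{C_0K-c_0R^2K/2}.$$
Choose $R$ so that this is at most $e^{-2tK}$.

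**Step 2: selection of Hermite terms.** Expand in orthonormal Hermite polynomials:
$$S_y(W)=\sum_{|\alpha|\le m}c_\alpha(y)H_\alpha(Z).$$
Step 1 gives $|c_\alpha(y)|\le2$. The coefficients are continuous in $y$, by (7) and dominated convergence. Put $\pi_\alpha=\prod_k(1+d_k^\beta)^{\alpha_k}$.

The generating function $\mathsf e_u(z)=e^{uz-u^2/2}=\sum_ju^jH_j(z)/\sqrt{j!}$ satisfies
$$\mathbb E\big\{\mathsf e_u(Z_1+\sqrt bZ_1')\,\overline{\mathsf e_v(Z_1+\sqrt bZ_1')}\big\}=e^{(1+b)u\bar v}.$$
Hence any polynomial $S$ in finitely many coordinates, with Hermite coefficients $c_\alpha$, satisfies $\mathbb E|S(W+\zeta)|^2=\sum_\alpha\pi_\alpha|c_\alpha|^2$.

Apply this identity to $S_y$ composed with projections onto finitely many leading coordinates. These projections contract $|\cdot|_*$, so (7) holds uniformly, and the Hermite coefficients converge by dominated convergence. Fatou's lemma and (5) give
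$$\sum_\alpha\pi_\alpha|c_\alpha(y)|^2\le e^{CK}.$$

Keep the indices in $\mathcal A=\{\alpha:|\alpha|\le m,\ \pi_\alpha\le e^{t_1K}\}$. For a large constant $t_1$, the discarded terms have $L^2$ norm at most $e^{-tK}$. With $u=2/\beta$,
$$|\mathcal A|\le e^{ut_1K}\sum_\alpha\pi_\alpha^{-u}=e^{ut_1K}\prod_k\{1-(1+d_k^\beta)^{-u}\}^{-1}\le e^{CK},$$
because $(1+d_k^\beta)^{-u}\le\min(2^{-u},d_k^{-2})$. Every coordinate used by $\mathcal A$ has $d_k^\beta\le e^{t_1K}$, and hence $\gamma_k^{-1}\le e^{CK}$.

**Step 3: replacement by Fourier integrals.** Fix $\alpha\in\mathcal A$. For each $k$ with $\alpha_k>0$, let $v_k$ be independently uniform on the circle $|v_k|=\sqrt{\alpha_k}$. Set the other $v_k$ to zero. Cauchy's formula gives
$$H_\alpha(z)=\mathbb E_v\prod_{k:\alpha_k>0}\sqrt{\alpha_k!}\;v_k^{-\alpha_k}e^{v_kz_k-v_k^2/2}.$$
Thus $H_\alpha$ is an average of functions $b\,e^{i\langle\operatorname{Im}v,z\rangle}e^{\langle\operatorname{Re}v,z\rangle}$ with $|b|\le e^{m/2}$ and $|v|^2\le m$.

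Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Replace the real exponential $e^r$ by $\psi(r)=e^r\chi\{r/(t_2K)\}$, and call the resulting average $\widetilde H_\alpha$. The variable $\langle\operatorname{Re}v,Z\rangle$ is centered Gaussian with variance at most $m$. Cauchy–Schwarz therefore gives
$$\{\mathbb E|H_\alpha(Z)-\widetilde H_\alpha(Z)|^2\}^{1/2}\le2\exp\Big\{\frac{5m}2-\frac{t_2^2K^2}{8m}\Big\}.$$
Since $m\le CK$, a large constant $t_2$ makes this at most $e^{-tK}/(2|\mathcal A|)$.

Define
$$Q_y(w)=\sum_{\alpha\in\mathcal A}c_\alpha(y)\,\widetilde H_\alpha\big((w_k/\sqrt{\gamma_k})_k\big).$$
The error bound in (6) follows from the three approximations above. For the norm bound, note that
$$\int(1+|u|)^2|\mathcal F\psi(u)|\,du\le C\big(\|\psi\|_{L^2}+\|\psi'''\|_{L^2}\big)\le e^{CK}.$$
Together with the bounds on $|\mathcal A|$ and $\gamma_k^{-1}$, this gives $\|Q_y\|_{\mathcal B}\le e^{CK}$ and proves (6).

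**Step 4: gluing.** Let $n_h$ be the $N(0,hI_K)$ density, and let
$$\mathcal E=\Big\{y\in\mathbb R^K:\sum_{k\le K}y_k^2/\lambda_k\le C_1K\Big\}.$$
Since $h\le C\lambda_k$ for $k\le K$, we can fix $C_1$ so that $X_{\le K}$ plus independent $N(0,hI_K)$ noise leaves $\mathcal E$ with probability at most $e^{-2K}$. The constant $C_1$ does not depend on $t$, and
$$\operatorname{vol}(\mathcal E)\le(eC_1)^{K/2}\prod_{k\le K}(2\pi\lambda_k)^{1/2}. \tag{8}$$

Define
$$F(x)=\int_{\mathcal E}n_h(x_{\le K}-y)\,e^{i\omega\{\Phi(y)+\nabla\Phi(y)(x-y)\}}\,Q_y(x-y)\,dy .$$
With $J_y$ in place of $Q_y$, and $\mathbb R^K$ in place of $\mathcal E$, this integral equals $e^{i\omega\Phi(x)}$. Jensen's inequality therefore gives
$$\|e^{i\omega\Phi}-F\|_P^2\le e^{-2K}+\int_{\mathcal E}\mathbb E\big\{n_h(X_{\le K}-y)\,|J_y-Q_y|^2(X-y)\big\}\,dy .$$
Bound the density of $X_{\le K}$ by its maximum. The integrand is then at most $\prod_{k\le K}(2\pi\lambda_k)^{-1/2}\,\mathbb E|J_y(W)-Q_y(W)|^2$. By (6) and (8), the integral is at most $9(eC_1)^{K/2}e^{-2tK}$. Fix $t$ so that this is at most $e^{-2K}$.

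It remains to bound $\|F\|_{\mathcal B}$. The Gaussian factor has $\mathcal B$-norm at most $2(1+K/h)(2\pi h)^{-K/2}$. For $y\in\mathcal E$, the plane wave has $\mathcal B$-norm at most $K^C$. Submultiplicativity, (6) and (8) give
$$\|F\|_{\mathcal B}\le e^{CK}\prod_{k\le K}(\lambda_k/h)^{1/2}\le e^{CK}\Big(\frac{K^K}{K!}\Big)^{a/2}\le e^{CK}.\qquad\square$$

*Proof of Lemma A.3.* We adapt the argument of Barron (1993) and Klusowski & Barron (2018) to Gaussian inputs. Projecting each frequency $w$ onto the first $N$ eigenfunctions changes $F$ by at most $CN^{-a/2}\|F\|_{\mathcal B}$ in $L^2(P)$. Next, Taylor's formula gives
$$e^{ir}=1+ir_+-i(-r)_+-\int_0^\infty\{e^{ib}(r-b)_++e^{-ib}(-r-b)_+\}\,db .$$
For the centered Gaussian variable $r=\langle w,X\rangle$, scaling shows that
$$\int_0^\infty\|(\pm r-b)_+\|_P\,db=C\operatorname{Var}(r)\le C\|w\|^2 .$$
The real part of the projected function is therefore an integral of ReLU units, with integrated $L^2(P)$ norm at most $C\|F\|_{\mathcal B}$. Maurey's bound completes the proof. $\square$
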